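# ON THE UNIQUENESS AND APPROXIMATION OF THE VELOCITY IN SEEPAGE PROBLEMS WITH A DISCONTINUOUS LAW

Claude

*Autonomous unpublished manuscript*

**Abstract —** The problem
$$-\operatorname{div}\sigma=f,\qquad \sigma\in\partial G(\nabla u)$$
is studied in a bounded Lipschitz domain of $R^m$, $m\ge2$. The potential $G$ is convex and has growth of order $p>1$, but need not be differentiable or strictly convex. Under the zero Dirichlet condition, the flux $\sigma$ is unique for every locally integrable source of finite energy if and only if $G$ is differentiable at the origin and each of its subdifferentials is a point or a segment. For isotropic laws continuous at zero and $f\in L_{p/(p-1)}$, uniqueness persists when an open part of the boundary is semipermeable. It can fail for sources that charge a hypersurface. The results are applied to the weak convergence of the velocities computed by iterative regularization. For the Dirichlet problem with a limiting gradient, $p=2$ and more regular data, an error estimate in a negative norm is also obtained.

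**2020 Mathematics Subject Classification:** 35J70; 49J40; 65K15; 76S05.

**Keywords:** variational inequality of the second kind, multivalued seepage law, limiting gradient, uniqueness of the flux, iterative regularization.

## 1. Introduction

A viscoplastic liquid in a porous medium stays at rest until the modulus of the pressure gradient reaches a limiting value $\beta>0$. Under a discontinuous seepage law, the speed jumps at this value from zero to some $\vartheta>0$. In the transition zone $\{|\nabla u|=\beta\}$ the law thus fixes the direction of the velocity but allows any speed in $[0,\vartheta]$. This zone may fill the whole domain (Remark 4.1). In models of residual oil, the speed there measures the part of the bed that is washed out [11].

Badriev, Zadvornov and Ismagilov [5] constructed an iterative regularization method for the pressure in such problems. They also showed that the field given by the single-valued form of the law is the same for all solutions [5, Theorem 4.1]. That field, however, vanishes in the transition zone and in general violates the continuity equation. Variational statements and regularizations of the discontinuous law are treated in [3, 4, 14]. We know of no general uniqueness theorem for the velocity that does satisfy the continuity equation. Monotonicity in its usual form does not give one, since neither the primal nor the dual functional is strictly convex.

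We prove that this velocity is unique. For the zero Dirichlet condition and locally integrable sources of finite energy, we find all convex potentials of power growth for which uniqueness holds (Theorem 2.2). For isotropic laws continuous at zero, including those of [5] with $\beta>0$, we allow a relatively open semipermeable part of a Lipschitz boundary, provided $f\in L_{p/(p-1)}$ (Theorem 3.1). Some restriction on $f$ is necessary (Remark 3.1). Both theorems rest on a local identity valid for every monotone law: the pressure gradient is conserved along the difference of any two velocities (Theorem 2.1).

For such data it follows that the whole sequence of velocities produced by the method of [5] converges weakly (Theorem 5.1). Strong convergence in the transition zone is not claimed. For the Dirichlet problem with $p=2$, under further conditions on the law, the source and the domain, we bound the velocity error in a negative norm by the square root of the dual energy error (Theorem 4.1). This gives a rate for the averaged velocities (Theorem 5.2).

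The closest earlier result is the uniqueness of the Monge–Kantorovich transport density, which corresponds to $\vartheta=\infty$. It is due to Ambrosio [1] and to Feldman and McCann [13]; see [9] for anisotropic constraints and boundary data. Those proofs use transport rays, which come from the global bound $|\nabla u|\le\beta$. Here that bound is absent, and the transition zone is merely measurable. Regularity and uniqueness for the uniformly convex potential of two-phase optimal design were studied in [7]. Related plane problems without strict convexity are treated in [2, 15].

Several of our tools are borrowed: truncated test functions [6], barriers built from the conjugate function [8], Young measures for monotone relations [17], boundary blow-up of a kinetic equation [18], and translations in the duality gap [16].

## 2. The case of a general convex potential

Let $\Omega\subset R^m$, $m\ge2$, be a bounded Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of $\Gamma_0$ and $\Gamma_1$, where $\operatorname{mes}\Gamma_0>0$ and $\Gamma_1$ is relatively open, possibly empty. For $1<p<\infty$ we put $q=p/(p-1)$ and
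$$V=\{\eta\in W^1_p(\Omega):\eta=0\text{ on }\Gamma_0\},\qquad M=\{\eta\in V:\eta\ge0\text{ on }\Gamma_1\}.$$
The letters $c,C$ denote positive constants, and $\delta_hy(x)=y(x+h)-y(x)$.

Let $G:R^m\to R$ be convex, with
$$c|\xi|^p-C\le G(\xi)\le C(1+|\xi|^p).\tag{1}$$
Then
$$|s|\le C(1+|\xi|^{p-1}),\qquad s\cdot\xi\ge c|\xi|^p-C\qquad\forall s\in\partial G(\xi).\tag{2}$$
For $f\in V^*$ the functional $F(\eta)=\int_\Omega G(\nabla\eta)\,dx-\langle f,\eta\rangle$ attains its minimum on $M$. By the subdifferential calculus [10], $u\in M$ is a minimizer if and only if some field $\sigma\in L_q(\Omega)$ satisfies
$$\sigma\in\partial G(\nabla u)\ \text{ a.e.},\qquad \int_\Omega\sigma\cdot\nabla(\eta-u)\,dx\ge\langle f,\eta-u\rangle\quad\forall\eta\in M.\tag{3}$$
We call such a field a *flux*. It satisfies $-\operatorname{div}\sigma=f$ in $\Omega$, and $-\sigma$ is the seepage velocity.

Let $G^*$ be the conjugate function and put
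$$E(\xi,s)=G(\xi)+G^*(s)-s\cdot\xi.$$
Then $E\ge0$, with equality exactly when $s\in\partial G(\xi)$. For $\eta\in M$ we have
$$F(\eta)-F(u)=\int_\Omega E(\nabla\eta,\sigma)\,dx+\Big[\int_\Omega\sigma\cdot\nabla(\eta-u)\,dx-\langle f,\eta-u\rangle\Big].$$
Both terms are non-negative, so both vanish if $\eta$ is another minimizer. Hence the set of fluxes does not depend on the minimizer, and two fluxes can always be associated with the same $u$.

The following local result is the basis of the uniqueness theorems.

**Theorem 2.1.** *Let $A$ be any monotone multivalued mapping in $R^m$, and let $u\in W^1_{p,\rm loc}(\Omega)$. Suppose that $\sigma_i\in L_{q,\rm loc}(\Omega)$, $\sigma_i\in A(\nabla u)$ a.e., and $\operatorname{div}\sigma_i\in L_{1,\rm loc}(\Omega)$, $i=1,2$. Then $w=\sigma_1-\sigma_2$ satisfies*
$$\operatorname{div}\big(\varphi(\nabla u)\,w\big)=\varphi(\nabla u)\operatorname{div}w\tag{4}$$
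*in the sense of distributions, for every bounded Borel function $\varphi$.*

*Proof.* Let $t>0$, let $h$ be $t$ times the $j$-th coordinate vector, and put $z_j=t^{-1}\delta_hu$. Monotonicity gives $\delta_h\sigma_i\cdot\nabla z_j\ge0$. We also apply it to the mixed pairs $\sigma_1(x+h),\sigma_2(x)$ and $\sigma_2(x+h),\sigma_1(x)$. This yields
$$-\delta_h\sigma_1\cdot\nabla z_j\le w\cdot\nabla z_j\le\delta_h\sigma_2\cdot\nabla z_j .$$
Thus $|w\cdot\nabla z_j|\le\delta_hs\cdot\nabla z_j$, where $s=\sigma_1+\sigma_2$.

Let $T$ be the truncation at the levels $\pm R$, and let $0\le\zeta\in C_0^\infty(\Omega)$. For small $t$ the function $\zeta T(z_j)$ is bounded, has compact support and belongs to $W_p^1$. Therefore
$$\int_{\{|z_j|<R\}}\zeta\,|w\cdot\nabla z_j|\,dx\le\int\zeta\,\delta_hs\cdot\nabla T(z_j)\,dx=-\int T(z_j)\big(\zeta\,\delta_h\operatorname{div}s+\delta_hs\cdot\nabla\zeta\big)dx .$$
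The right-hand side tends to zero as $t\to0$, because translations are continuous in $L_1$.

Now let $\varphi\in C^1$ have compact support in $(-R,R)^m$, and put $z=(z_1,\dots,z_m)$. We have just shown that the last term in
$$\operatorname{div}(\varphi(z)w)=\varphi(z)\operatorname{div}w+\sum_j\partial_j\varphi(z)\,w\cdot\nabla z_j$$
tends to zero in $L_{1,\rm loc}$. Since $z\to\nabla u$ in $L_{p,\rm loc}$, equality (4) follows for this $\varphi$.

In other words, $\int\varphi(\nabla u)\operatorname{div}(\zeta w)\,dx=0$ for all $\varphi\in C_0^1(R^m)$ and $\zeta\in C_0^\infty(\Omega)$. So the image of the finite measure $\operatorname{div}(\zeta w)\,dx$ under $\nabla u$ is zero. This proves (4) for all bounded Borel $\varphi$. $\square$

**Theorem 2.2.** *Let $\Gamma_1=\emptyset$ and let (1) hold. The following statements are equivalent:*

1) *$G$ is differentiable at $0$, and $\dim\partial G(\xi)\le1$ for all $\xi\in R^m$;*
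2) *the flux is unique for every $f\in V^*\cap L_{1,\rm loc}(\Omega)$;*
3) *the flux is unique for every $f\in L_\infty(\Omega)$.*

*Even if 1) fails, any two fluxes for $f\in V^*\cap L_{1,\rm loc}(\Omega)$ coincide almost everywhere on the set where $\nabla u\ne0$ and $\dim\partial G(\nabla u)\le1$.*

*Proof.* We begin with the last assertion, which shows that 1) implies 2). Let $w$ be the difference of two fluxes. It vanishes where $\partial G(\nabla u)$ is a point. The mapping $\partial G$ is locally bounded and has a closed graph. Hence the set $\Sigma=\{\xi:\dim\partial G(\xi)=1\}$ is Borel, and there is a Borel unit vector $\ell(\xi)$ parallel to the segment $\partial G(\xi)$, $\xi\in\Sigma$.

Let $K\subset\Sigma$ be a Borel set, and let $\theta$ be a Borel mapping of $K$ into a compact set $\Theta\subset R^m\setminus\{0\}$. Let $\Phi(x,t,\theta)$ vanish for $t=0$ and have bounded continuous derivatives $\nabla_x\Phi$, $\Phi_t$ on $R^m\times R\times\Theta$. Then
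$$\int_{\{\nabla u\in K\}}w\cdot(\nabla_x\Phi+\Phi_t\nabla u)\,dx=0,\tag{5}$$
where the derivatives are evaluated at $(x,u,\theta(\nabla u))$. Indeed, $1_K(\nabla u)w$ is solenoidal by Theorem 2.1. If $\theta$ is constant, we obtain (5) from the test function $\Phi(x,u,\theta)\in V$. By addition, (5) holds when $\theta$ takes finitely many values. The general case follows by dominated convergence.

For a field $X\in C_0^\infty(R^m)$ consider
$$\Phi(x,t,\theta)=\int_0^tX(x-r\theta)\cdot\theta\,dr,\qquad\text{so that}\qquad\theta\cdot\nabla_x\Phi+\Phi_t=X(x)\cdot\theta.\tag{6}$$
Take $K=\{\xi\in\Sigma:k^{-1}\le|\xi\cdot\ell|\le k\}$ and $\theta=\ell/(\xi\cdot\ell)$. Where $\nabla u\in K$ we have $w=(w\cdot\nabla u)\theta$, and (5) becomes $\int_{\{\nabla u\in K\}}w\cdot X\,dx=0$. Since $X$ and $k$ are arbitrary, $w=0$ where $\nabla u\in\Sigma$ and $\nabla u\cdot\ell(\nabla u)\ne0$.

Next take $K=\{\xi\in\Sigma:\xi\cdot\ell=0\}$, $\theta=\ell$ and
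$$\Phi=\arctan t\int_0^\infty X(x-r\theta)\cdot\theta\,dr .$$
Now $w\cdot\nabla u=0$ on the set of integration, and (5) gives $\int_{\{\nabla u\in K\}}\arctan u\;w\cdot X\,dx=0$. So $w=0$ there unless $u=0$. Since $\nabla u=0$ a.e. on $\{u=0\}$, the assertion is proved.

Clearly 2) implies 3). Suppose that 1) fails. If $\partial G(0)$ contains two points, both are constant fluxes for $u=0$, $f=0$. It remains to consider the case $\dim\partial G(\xi_0)\ge2$. Let $s_0$ lie in the relative interior of $\partial G(\xi_0)$, put $l(x)=\xi_0\cdot x$, and fix a ball $B\Subset\Omega$.

For $y\in B$ we use the barriers of [8],
$$U_y^\pm(x)=l(y)\pm k^{-1}\big[G^*(s_0\pm k(x-y))-G^*(s_0)\big].$$
They are Lipschitz in $\Omega$, and $s_0\pm k(x-y)\in\partial G(\nabla U_y^\pm)$ a.e. Since $\xi_0\in\partial G^*(s_0)$, we have $U_y^-\le l\le U_y^+$, with equality at $y$. As $G^*$ is superlinear, we can fix $k$ so large that $U^-_y<0<U_y^+$ on $\Gamma$ for all $y\in B$.

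Take $\Lambda>km$, and let $u$ minimize $\int_\Omega(G(\nabla u)+\Lambda|u-l|)\,dx$ on $V$. Then (3) holds with some $\sigma$ and some $f$ such that $|f|\le\Lambda$ and $f=-\Lambda\operatorname{sgn}(u-l)$ where $u\ne l$. For $\eta=(u-U_y^+)^+\in V$, monotonicity gives
$$0\le\int_\Omega\big(\sigma-s_0-k(x-y)\big)\cdot\nabla\eta\,dx=(km-\Lambda)\int_\Omega\eta\,dx .$$
Hence $u\le U_y^+$, and in the same way $u\ge U_y^-$. Letting $y$ run over a countable dense set, we find that $u=l$ in $B$. In particular, $\sigma$ is bounded in $B$.

Choose $\zeta\in C_0^\infty(B)$ with $0\le\zeta\le1$ and $\zeta=1$ on a smaller ball $B'$. The field $\sigma_1=(1-\zeta)\sigma+\zeta s_0$ is a flux for the source $-\operatorname{div}\sigma_1\in L_\infty(\Omega)$. Let $a,b$ be independent vectors parallel to $\partial G(\xi_0)$, and let $\psi\in C_0^\infty(B')$ be non-zero and small in $C^1$. Then
$$\sigma_1+(b\cdot\nabla\psi)a-(a\cdot\nabla\psi)b$$
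is a different flux for the same source. Thus 3) fails. $\square$

## 3. The case of an isotropic law and a semipermeable boundary

From now on
$$G(\xi)=\int_0^{|\xi|}\gamma(t)\,dt,\qquad\gamma\text{ is nondecreasing},\quad\gamma(+0)=0,\tag{7}$$
and (1) holds. Then $\partial G(0)=\{0\}$, while $\partial G(\xi)=[\gamma(|\xi|-0),\gamma(|\xi|+0)]\,\xi/|\xi|$ for $\xi\ne0$. Any number of jumps is allowed. The main example is the law with a limiting gradient,
$$\gamma(t)=\gamma_0(t)+\vartheta\,1_{(\beta,\infty)}(t),\qquad\beta,\vartheta>0,\tag{8}$$
where $\gamma_0$ is continuous, nondecreasing and zero on $[0,\beta]$.

By Theorem 2.1, the difference of two fluxes moves along straight lines. When $\Gamma_1\ne\emptyset$, we have to exclude the possibility that these lines are reflected at the boundary.

**Theorem 3.1.** *Let (1) and (7) hold, let $\Gamma_1$ be relatively open, and let $f\in L_q(\Omega)$. Then problem (3) has exactly one flux.*

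*Proof.* Let $\sigma_1,\sigma_2$ be fluxes and $w=\sigma_1-\sigma_2$. The field $\sigma=(\sigma_1+\sigma_2)/2$ is also a flux. We have $w=0$ unless $|\nabla u|$ is one of the countably many jump points of $\gamma$. Fix such a point $\beta>0$. On $\{|\nabla u|=\beta\}$ write $n=\nabla u/\beta$ and $w=bn$, and put $b=0$ elsewhere. Then $b$ is bounded and $|b|\le2|\sigma|$. Suppose that $b$ is not zero almost everywhere.

*Step 1. Choice of a boundary point.* Let $S$ be the unit sphere, and let $\mu_0$ be the image of $b\,dx$ under $x\mapsto(x,n(x))\in\Omega\times S$. Theorem 2.1 says that $\theta\cdot\nabla_x\mu_0=0$. Equivalently, $\mu_0$ is locally invariant under the flow
$$(x,\theta)\mapsto(x+t\theta,\theta).\tag{9}$$
Its total variation, which is the image of $|b|\,dx$, is then locally invariant as well. Consequently, the bounded field $|b|\varphi(n)n$ is solenoidal for each $\varphi\in C(S)$. It has a normal trace $g_\varphi\in L_\infty(\Gamma)$:
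$$\int_\Omega|b|\varphi(n)\,n\cdot\nabla\eta\,dx=\int_\Gamma g_\varphi\eta\,d\Gamma\qquad\forall\eta\in W^1_1(\Omega).\tag{10}$$
For $\varphi=1$ and $\eta=u$ this gives $\int_{\Gamma_1}g_1u\,d\Gamma=\beta\int_\Omega|b|\,dx>0$. So $u>0$ and $g_1>0$ on a subset of $\Gamma_1$ of positive measure.

Almost every point of this subset has the following properties (see [12]). We take one such point as the origin.

- The boundary has a tangent plane, and the sets $\Omega/r$ converge locally to a half-space $H=\{x\cdot\nu<0\}$ as $r\to0$.
- For all $\varphi$ in a countable dense subset of $C(S)$ containing $1$, and all $\zeta\in C_0^\infty(R^m)$,
$$r^{1-m}\int_\Gamma g_\varphi(x)\zeta(x/r)\,d\Gamma\to g_\varphi(0)\int_{\partial H}\zeta .$$
- The mean values of $u$ over $\Omega\cap B_r$ tend to $u(0)>0$.
- $\int_{\Omega\cap B_r}(|\nabla u|^p+|f|^q)\,dx=O(r^{m-1})$.

*Step 2. Choice of scales.* Near the origin we extend $u$ by reflection in the Lipschitz graph $\Gamma$. For some $L>2$ and all small $r$,
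$$\int_{B_{2r}}|\nabla u|^p\,dx\le C\int_{\Omega\cap B_{Lr}}|\nabla u|^p\,dx .$$
Define $\lambda(r)$ by $\lambda(r)^p=r^{-m}\int_{\Omega\cap B_r}(1+|\nabla u|^p)\,dx$. It is bounded away from zero for small $r$. Hence there are $r_k\to0$ with $\lambda(Lr_k)\le2\lambda(r_k)$, since otherwise $\lambda(L^{-j}r)\to0$ as $j\to\infty$. Below we pass to subsequences without changing notation. Either $\lambda(r_k)\to\infty$, and we put $\lambda_k=\lambda(r_k)$, or $\lambda(r_k)$ is bounded, and we put $\lambda_k=1$. In both cases $r_k\lambda_k\to0$ by the last property in Step 1.

Let $c_k$ be the mean value of $u$ over $\Omega\cap B_{r_k}$. Extending $\sigma$ and $b$ by zero, we put
$$u_k(x)=\frac{u(r_kx)-c_k}{r_k\lambda_k},\qquad s_k(x)=\lambda_k^{1-p}\sigma(r_kx),\qquad b_k(x)=b(r_kx).$$
By (2) and the Poincaré inequality, we may assume that $u_k\to u_\infty$ weakly in $W_p^1(B_2)$ and strongly in $L_p(B_2)$, and that $s_k\to s$ weakly in $L_q(B_2)$. Here $s=0$ outside $H$.

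*Step 3. The limit of $|b_k|$.* The images of $|b_k|\,dx$ under $x\mapsto(x,n(r_kx))$ converge weakly to a measure $\mu$ on $R^m\times S$. Its first marginal is at most $\|b\|_{L_\infty}1_H\,dx$. By (10), for $\varphi$ in the chosen dense set,
$$\int\varphi(\theta)\,\theta\cdot\nabla\zeta\,d\mu=g_\varphi(0)\int_{\partial H}\zeta\qquad\forall\zeta\in C_0^\infty(R^m).\tag{11}$$
Let $S'=\{\theta\in S:\theta\cdot\nu\ne0\}$, and let $\mu'$ be the difference between $\mu$ and its translate by a vector in $\partial H$. By (11), $\mu'$ is invariant under (9) in all of $R^m\times S$. It vanishes outside $H\times S$, and every line with direction in $S'$ leaves $\overline H$. Hence $\mu'=0$ on $R^m\times S'$.

Thus the derivatives of $\mu$ in directions tangent to $\partial H$ vanish on $H\times S'$. Since $\theta\cdot\nabla_x\mu=0$ there, so does the normal derivative. Therefore
$$\mu=dx\otimes\kappa\quad\text{on }H\times S'\tag{12}$$
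for some measure $\kappa\ge0$. Moreover, $\kappa\neq0$. Otherwise only tangential derivatives of $\zeta$ would enter (11). Taking $\varphi=1$ and shrinking the support of $\zeta$ in the normal direction would then give $g_1(0)=0$. We fix $\theta_0\in S'\cap\operatorname{supp}\kappa$.

*Step 4. The limit of the variational inequality.* Let $\zeta\in C_0^\infty(B_2)$, $0\le\zeta\le1$, and $a\in R$. For large $k$ the function
$$\eta=u+\zeta(x/r_k)(c_k+ar_k\lambda_k-u)$$
belongs to $M$, because $\Gamma_1$ is open and $c_k+ar_k\lambda_k\to u(0)>0$. Also $r_k^{q-m}\int_{\Omega\cap B_{2r_k}}|f|^q\,dx\to0$. Hence (3) gives $\int s_k\cdot\nabla(\zeta(a-u_k))\,dx\ge o(1)$. As $s_k\cdot\nabla u_k\ge0$, we obtain
$$0\le\limsup_{k\to\infty}\int\zeta\,s_k\cdot\nabla u_k\,dx\le\int(a-u_\infty)\,s\cdot\nabla\zeta\,dx .$$
Since $a$ is arbitrary, it follows that
$$\operatorname{div}s=0\ \text{ in }B_2,\qquad\limsup_{k\to\infty}\int\zeta\,s_k\cdot\nabla u_k\,dx\le\int\zeta\,s\cdot\nabla u_\infty\,dx.\tag{13}$$

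Let $\pi_x$, $x\in H\cap B_2$, be the Young measure of $(\nabla u_k,s_k)$. Its barycenter is $(\nabla u_\infty,s)$. We may assume that the rescaled graphs of $\partial G$ converge in the sense of Kuratowski. Their limit is a monotone set containing $\operatorname{supp}\pi_x$ for almost every $x$. Thus the integrand on the right of
$$\int\xi\cdot y\,d\pi_x-s\cdot\nabla u_\infty=\frac12\iint(\xi-\xi')\cdot(y-y')\,d\pi_x\,d\pi_x$$
is non-negative. The left-hand side is non-positive a.e., by (13) and the lower semicontinuity of integrals of the non-negative functions $s_k\cdot\nabla u_k$. So both sides vanish, and for almost every $x$
$$(\xi-\xi')\cdot(y-y')=0\qquad\forall(\xi,y),(\xi',y')\in\operatorname{supp}\pi_x.\tag{14}$$

*Step 5. The contradiction.* Suppose first that $\lambda_k\to\infty$. Then $(\nabla u_k,s_k)\to0$ uniformly on the sets $\{b_k\ne0\}$. The functions $|b_k|$ are uniformly bounded, and by (12) their weak limit is at least $\kappa(S')>0$ in $H$. Hence $\pi_x$ has an atom at the origin for almost every $x$. By (14), $\xi\cdot y=0$ on $\operatorname{supp}\pi_x$, and so $s\cdot\nabla u_\infty=0$. Now (13) gives $\int_{B_1}s_k\cdot\nabla u_k\,dx\to0$. But by (2) and the definition of $\lambda_k$, this integral is at least $c-C\lambda_k^{-p}$, a contradiction.

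Suppose now that $\lambda_k=1$. Then $\pi_x$ is supported on the graph of $\partial G$. For every bounded continuous $\varphi\ge0$, (12) gives
$$\|b\|_{L_\infty}\int\varphi(\xi)\,d\pi_x\ge\int\varphi(\beta\theta)\,d\kappa(\theta)\quad\text{a.e.}$$
Therefore $\operatorname{supp}\pi_x$ contains a point $(\beta\theta_0,a_0\theta_0)$ with $a_0=a_0(x)\ge0$. Every point of the support has the form $(t\theta,a\theta)$, where $t,a\ge0$ and $\theta\in S$. By (14),
$$(t-\beta)(a-a_0)+(ta_0+\beta a)(1-\theta\cdot\theta_0)=0 .$$
Both terms are non-negative, whence $a\theta=a\theta_0$.

It follows that $s=\bar a\,\theta_0$, where $\bar a$ is the weak limit of $|s_k|$. Since $|s_k|\ge|b_k|/2$, we have $\bar a\ge\kappa(S')/2$ in $H\cap B_2$, whereas $\bar a=0$ in $B_2\setminus H$. By (13), however, $\bar a$ is constant along almost every line parallel to $\theta_0$, and these lines cross $\partial H$. This contradiction shows that $b=0$. $\square$

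**Remark 3.1.** The assumption $f\in V^*$ alone is not sufficient, even if $f$ is a finite measure. Consider the law (8), and let $B_{2R}\Subset\Omega$. Let $u$ be the function $\beta(|x_1|-|x_2|)/\sqrt2$ truncated at the levels $\pm\beta(2R-|x|)^+$. Then $|\nabla u|\le\beta$, and no truncation occurs in $B_R$. Take a non-zero function $a=\chi(|x_1|+|x_2|,x_3,\dots,x_m)$ supported in $B_R$, with $\chi$ smooth and $0\le\chi\le\vartheta/2$. The fields
$$\sigma_\pm=a\,\big(1\pm\operatorname{sgn}(x_1x_2)\big)\nabla u/\beta$$
belong to $\partial G(\nabla u)$. Their difference $\sqrt2\,a\,(\operatorname{sgn}x_2,-\operatorname{sgn}x_1,0,\dots,0)$ is solenoidal. So both are fluxes for $f=-\operatorname{div}\sigma_+$. This source is the sum of a bounded function and a bounded surface density on two hyperplanes.

**Remark 3.2.** The homogeneity of the Dirichlet condition also matters. For the law (8), $f=0$ and the boundary values $\beta x_1$, every field $(a(x_2),0,\dots,0)$ with $0\le a\le\vartheta$ is a flux.

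## 4. The case of a law with linear growth

In this section $p=2$, $\Gamma_1=\emptyset$, and the law is (8) with a Lipschitz function $\gamma_0$. We assume that
$$\begin{gathered}0<c_1\le\gamma_0'\le d_0\ \text{ a.e. on }(\beta,\infty),\qquad f\in W_2^1(\Omega)\cap L_\infty(\Omega),\\ \Omega\text{ satisfies the uniform exterior ball condition.}\end{gathered}\tag{15}$$
Errors are measured in the norm
$$\|w\|_*=\sup\Big\{\int_\Omega w\cdot X\,dx:\ X\in C^1(R^m),\ |X|+|\nabla X|\le1\Big\}.$$
We fix a solution $(u,\sigma)$ of (3) and put $d(x)=\operatorname{dist}(x,\Gamma)$. Constants may depend on $\Omega$, $f$ and the law. Rescaling $u$, we assume throughout this section that $\beta=1$.

We have $G^*(s)=\int_0^{|s|}\rho(a)\,da$, where $\rho(a)=1$ for $a\le\vartheta$ and $\rho(a)=\gamma_0^{-1}(a-\vartheta)$ for $a>\vartheta$. Put $\Xi(s)=\rho(|s|)s/|s|$ and $\Xi(0)=0$. Three lemmas are needed.

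**Lemma 4.1.** *For all $\xi,s\in R^m$,*
$$|s|\,|\xi-\Xi(s)|\le C(1+|s|)E(\xi,s)^{1/2},\tag{16}$$
$$\big|\max\{1,|\xi|\}-\rho(|s|)\big|\le CE(\xi,s)^{1/2}.\tag{17}$$

*Proof.* With $t=|\xi|$, $a=|s|$ and $\rho=\rho(a)$,
$$E(\xi,s)=\int_\rho^t(\gamma(r)-a)\,dr+(ta-\xi\cdot s).$$
We have $(\gamma(r)-a)(r-\rho)\ge0$. The modulus of the integrand is at least $c_1|r-\rho|$ for $r>1$, and equals $a$ for $r<1$. This gives (17).

Let $a>0$ and $a_1=\min\{1,a\}$. Since $\rho\le1+a/c_1$, we have $a_1\rho\le Ca$. Hence $|\gamma(r)-a|\ge ca_1|r-\rho|$ for all $r\ge0$. Together with the identity
$$|\xi-\Xi(s)|^2=(t-\rho)^2+\frac{2\rho}{a}(ta-\xi\cdot s),$$
this yields $a_1|\xi-\Xi(s)|^2\le CE(\xi,s)$. As $a^2\le(1+a)^2a_1$, inequality (16) follows. $\square$

**Lemma 4.2.** *We have $|u|\le Cd$ in $\Omega$.*

*Proof.* Let $B_R(y)$ be an exterior ball touching $\Gamma$. Take $\Lambda>\|f\|_{L_\infty}$ and $L>R+\operatorname{diam}\Omega$, and put
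$$a(t)=\frac{\Lambda(L^m-t^m)}{mt^{m-1}},\qquad U(x)=\int_R^{|x-y|}\rho(a(t))\,dt .$$
The field $s=a(|x-y|)(x-y)/|x-y|$ belongs to $\partial G(\nabla U)$, and $-\operatorname{div}s=\Lambda$. For $\eta=(\pm u-U)^+\in V$ we get
$$0\le\int_\Omega(\pm\sigma-s)\cdot\nabla\eta\,dx=\int_\Omega(\pm f-\Lambda)\eta\,dx .$$
Thus $|u|\le U\le C(|x-y|-R)$. It remains to take the infimum over the exterior balls. $\square$

For a field $s$ and a number $0<\alpha\le1/20$, let $\mathcal E_s(x)$ be the mean value of $E(\nabla u(x+h),s(x))$ over the ball $|h|<\alpha d(x)$.

**Lemma 4.3.** *If $s\in L_2(\Omega)$ and $-\operatorname{div}s=f$, then*
$$\int_\Omega\mathcal E_s\,dx\le C\int_\Omega E(\nabla u,s)\,dx+C\alpha^2\big(1+\|s\|_{L_2}^2\big).$$

*Proof.* Consider concentric balls with center $y\in\Omega$, and let $R=d(y)/8$. Let $\psi=\zeta^2$, where $\zeta$ is a standard cut-off function equal to one on $B_R$ and supported in $B_{2R}$. Put
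$$E_h(x)=E(\nabla u(x+h),s(x)),\qquad Y=\sup_{|h|\le9\alpha R}\int\psi E_h\,dx<\infty,$$
$$I=\int_{B_{4R}}\big(1+|\nabla u|^2+|s|^2+f^2+|\nabla f|^2\big)dx .$$
Let $|h|\le9\alpha R$ and $\Delta_h=\delta_h+\delta_{-h}$. The equation for $s$ gives
$$\int\psi(E_h+E_{-h}-2E_0)\,dx=\int G(\nabla u)\Delta_h\psi\,dx+\int\delta_h(\psi f)\,\delta_hu\,dx+\int\Delta_hu\;s\cdot\nabla\psi\,dx .$$
The first two terms on the right are at most $C\alpha^2I$. For the third we use
$$\Delta_hu(x)=\int_0^1h\cdot\big(\nabla u(x+th)-\nabla u(x-th)\big)dt .$$
Adding and subtracting $\Xi(s(x))$, we obtain from (16)
$$|s|\,|\Delta_hu|\le C|h|(1+|s|)\int_{-1}^1E_{th}^{1/2}\,dt .$$
Since $|\nabla\psi|\le C\zeta/R$, the third term is at most $C\alpha(IY)^{1/2}$. Consequently,
$$Y\le C\int_{B_{4R}}E_0\,dx+C\alpha^2I .$$
In $B_R$ we have $7R\le d\le9R$, so $\int_{B_R}\mathcal E_s\,dx\le CY$. We sum over a Whitney covering of $\Omega$ by such balls $B_R$, for which the balls $B_{4R}$ have bounded overlap. $\square$

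**Theorem 4.1.** *Let $p=2$, $\Gamma_1=\emptyset$, and let (8), (15) hold. Then every $\tilde\sigma\in L_2(\Omega)$ with $-\operatorname{div}\tilde\sigma=f$ satisfies*
$$\|\tilde\sigma-\sigma\|_*^2\le C\int_\Omega\big(G^*(\tilde\sigma)-G^*(\sigma)\big)dx=C\int_\Omega E(\nabla u,\tilde\sigma)\,dx.\tag{18}$$

*Proof.* The field $w=\tilde\sigma-\sigma$ is solenoidal, and
$$w\cdot\nabla u=G^*(\tilde\sigma)-G^*(\sigma)-E(\nabla u,\tilde\sigma).\tag{19}$$
Hence the two integrals in (18) have the same value $e$. If $e=0$, then $\tilde\sigma$ is a flux and Theorem 2.2 applies. Since $\|\tilde\sigma\|_{L_2}^2\le C(1+e)$, the case $e>1$ is immediate. Let $0<e\le1$, and put
$$\alpha=\sqrt e/20,\qquad\mathcal E=E(\nabla u,\tilde\sigma)+\mathcal E_\sigma+\mathcal E_{\tilde\sigma},\qquad W=1+|\sigma|+|\tilde\sigma| .$$
By Lemma 4.3,
$$\int_\Omega\mathcal E\,dx\le C\alpha^2,\qquad\int_\Omega W\mathcal E^{1/2}\,dx\le C\alpha.\tag{20}$$
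Let $k_l$ be a standard mollifier of radius $l$, and $Z(x,l)=\int\nabla u(x+h)k_l(h)\,dh$. Let $\theta(x)$ be the projection of $Z(x,\alpha d(x))$ onto the closed unit ball. The field $\theta$ is locally Lipschitz. We claim that $w_0=w-(w\cdot\nabla u)\theta$ and $\theta$ satisfy
$$|w_0|\le CW\mathcal E^{1/2}+\mathcal E,\qquad d\,|(w\cdot\nabla)\theta|\le C\big(\alpha^{-1}\mathcal E+W\mathcal E^{1/2}\big).\tag{21}$$

Let $s$ stand for $\sigma(x)$ or $\tilde\sigma(x)$. The projection is nonexpansive and sends $\Xi(s)$ to $s/|s|$ when $s\ne0$. So (16) gives
$$\big|s-|s|\theta\big|\le|s|\,|\Xi(s)-Z|\le CW\mathcal E^{1/2}.$$
Furthermore, $G^*(s)-|s|=\int_1^{\rho(|s|)}(t-1)\gamma_0'(t)\,dt$. By (17), $|\rho(|\tilde\sigma|)-\rho(|\sigma|)|\le C\mathcal E^{1/2}$. Thus (19) yields
$$\big|w\cdot\nabla u-|\tilde\sigma|+|\sigma|\big|\le CW\mathcal E^{1/2}+\mathcal E .$$
The first inequality in (21) follows.

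The matrix $\nabla_xZ$ is symmetric, and $\nabla k_l$ has zero integral. Therefore
$$(w\cdot\nabla_x)Z=-\int\big(w(x)\cdot\delta_h\nabla u(x)\big)\nabla k_l(h)\,dh .$$
By the definition of $E$,
$$w\cdot\delta_h\nabla u=E(\nabla u(x+h),\sigma)-E(\nabla u(x+h),\tilde\sigma)+E(\nabla u,\tilde\sigma).$$
Hence $|(w\cdot\nabla_x)Z|\le C\mathcal E/l$ for $l=\alpha d(x)$. Also $\partial_lZ=\int(\nabla u(x+h)-\Xi(s))\,\partial_lk_l(h)\,dh$. Applying (16) with both choices of $s$, we get $|w|\,|\partial_lZ|\le CW\mathcal E^{1/2}/l$. The chain rule and the bound $|\nabla(\alpha d)|\le\alpha$ now give the second inequality in (21).

Let $X$ be as in the definition of $\|\cdot\|_*$. Define $\Phi$ by (6), and put $\eta=\Phi(x,u(x),\theta(x))$. By Lemma 4.2, at these arguments
$$|\Phi|+|\nabla_\theta\Phi|\le Cd,\qquad|\nabla_x\Phi|+|\Phi_t|\le C .$$
Moreover, $d|\nabla\theta|$ is at most $C/\alpha$ times the maximal function of $|\nabla u|$, and so lies in $L_2$. Hence $\eta\in V$, and $\int_\Omega w\cdot\nabla\eta\,dx=0$. By (6),
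$$w\cdot\nabla\eta=w\cdot X+w_0\cdot(\nabla_x\Phi-X)+\nabla_\theta\Phi\cdot(w\cdot\nabla)\theta .$$
Integrating and using (20), (21), we obtain $|\int_\Omega w\cdot X\,dx|\le C\alpha$. $\square$

**Remark 4.1.** The exponent in (18) is optimal, and $\|\cdot\|_*$ cannot be replaced by the $L_1$ norm, whatever the exponent. Let $\Omega$ be the unit disc and $f\in(0,\vartheta)$ a constant. Then $u=1-|x|$ and $\sigma=-fx/2$, so the transition zone is the whole domain. In polar coordinates $(r,\phi)$ put
$$w_k=\operatorname{curl}\big(k^{-1}\chi(r)\sin k\phi\big),$$
with a fixed small non-zero $\chi\in C_0^\infty(1/2,1)$. The field $\tilde\sigma=\sigma+w_k$ has angular component $O(k^{-1})$. On the support of $\chi$ its radial component is negative and bounded away from zero. Hence $E(\nabla u,\tilde\sigma)=|\tilde\sigma|-\tilde\sigma\cdot\nabla u=O(k^{-2})$. On the other hand, $\|w_k\|_{L_1}\ge c$, and the choice $X=cw_k/k$ shows that $\|w_k\|_*\ge c/k$.

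## 5. Application to the iterative regularization method

We return to general $p$ and $\Gamma_1$, with the law (8). Write $G=G_0+G_1$, where $G_1(\xi)=\vartheta(|\xi|-\beta)^+$. For $0<\varepsilon<\beta$, let $G_{1\varepsilon}$ be the potential obtained when the jump is replaced by a linear function on $[\beta-\varepsilon,\beta]$. Then $G_0$ and $G_{1\varepsilon}$ are differentiable, and $0\le G_{1\varepsilon}-G_1\le\vartheta\varepsilon/2$.

Let $J:V\to V^*$ be a duality mapping and $\tau>0$. Starting from $u_0\in M$, the method of [5] determines $u_{n+1}\in M$ by
$$\frac1\tau\langle J(u_{n+1}-u_n),\eta-u_{n+1}\rangle+\int_\Omega\sigma_n\cdot\nabla(\eta-u_{n+1})\,dx\ge\langle f,\eta-u_{n+1}\rangle\quad\forall\eta\in M,\tag{22}$$
$$\sigma_n=\nabla G_0(\nabla u_n)+\sigma_n',\qquad\sigma_n'=\nabla G_{1\varepsilon_n}(\nabla u_{n+1}).$$
The computed velocity is $-\sigma_n$. For the laws satisfying conditions (29)–(33) of [5], summable $\varepsilon_n$ and sufficiently small $\tau$, it is shown in [5, Theorem 2.1 and formula (21)] that
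$$\sup_n\|u_n\|_V<\infty,\qquad\|u_{n+1}-u_n\|_V\to0.\tag{23}$$
We use only these two properties.

**Theorem 5.1.** *Let (1), (8) hold, let $\Gamma_1$ be relatively open, and let $f\in L_q(\Omega)$. Suppose that $\varepsilon_n\to0$ and that (23) is satisfied. Then the whole sequence $\sigma_n$ converges weakly in $L_q(\Omega)$ to the unique flux $\sigma$. The convergence is strong in $L_q$ on the set where $\sigma=0$ or $|\sigma|\ge\vartheta$.*

*Proof.* Write $\sigma=\nabla G_0(\nabla u)+\sigma'$ with $\sigma'\in\partial G_1(\nabla u)$. Put $y_n=\nabla G_0(\nabla u_n)-\nabla G_0(\nabla u)$ and
$$P_n=\int_\Omega y_n\cdot\nabla(u_n-u)\,dx,\qquad Q_n=\int_\Omega\Big[(\sigma_n'-\sigma')\cdot\nabla(u_{n+1}-u)+\frac{\vartheta\varepsilon_n}2\Big]dx .$$
Let $E^i$ be the function $E$ formed with $G_i$, $i=0,1$. Then $E(\xi,s+s')\le E^0(\xi,s)+E^1(\xi,s')$, and
$$E^i(\xi,s')+E^i(\xi',s)=E^i(\xi,s)+E^i(\xi',s')+(s-s')\cdot(\xi-\xi').$$
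Also $E^1(\nabla u_{n+1},\sigma_n')\le\vartheta\varepsilon_n/2$. It follows that
$$P_n\ge0,\qquad Q_n\ge0,\qquad\int_\Omega E(\nabla u,\sigma_n)\,dx\le P_n+Q_n.\tag{24}$$
The sum of (22) with $\eta=u$ and (3) with $\eta=u_{n+1}$ gives
$$P_n+Q_n\le\frac1\tau\langle J(u_{n+1}-u_n),u-u_{n+1}\rangle+\int_\Omega y_n\cdot\nabla(u_n-u_{n+1})\,dx+C\varepsilon_n.\tag{25}$$
By (2) and (23), the fields $y_n$ and $\sigma_n$ are bounded in $L_q$, and the right-hand side of (25) tends to zero. Therefore
$$\int_\Omega E(\nabla u,\sigma_n)\,dx\to0,\qquad\int_\Omega(\sigma_n-\sigma)\cdot\nabla(u_{n+1}-u)\,dx\to0.\tag{26}$$

Let $s$ be a weak limit point of $\sigma_n$. The first relation in (26) and the convexity of $E$ in its second argument give $s\in\partial G(\nabla u)$. Next add (22), for an arbitrary $\eta\in M$, to (3) tested with $u_{n+1}$. By the second relation in (26),
$$\int_\Omega\sigma_n\cdot\nabla(\eta-u)\,dx\ge\langle f,\eta-u\rangle+o(1).$$
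Thus $s$ is a flux, and $s=\sigma$ by Theorem 3.1. This proves weak convergence.

By (1), $|\sigma_n|^q\le C(E(\nabla u,\sigma_n)+1+|\nabla u|^p)$, so these functions are equi-integrable. Together with (26), this shows that $\operatorname{dist}(\sigma_n,\partial G(\nabla u))\to0$ in $L_q$. Hence the convergence is strong where $|\nabla u|\ne\beta$. On the remaining set $\sigma_n=a_n\nabla u/\beta+o(1)$ in $L_q$, where $0\le a_n\le\vartheta$ and $a_n\to|\sigma|$ weakly. Where $|\sigma|$ equals $0$ or $\vartheta$, the bounded difference $a_n-|\sigma|$ has a fixed sign, and so tends to zero strongly. $\square$

**Theorem 5.2.** *Let the assumptions of Theorem 4.1 hold, and let $J$ be the Riesz mapping for the norm $\|\eta\|_V=\|\nabla\eta\|_{L_2}$. If $0<\tau<2/d_0$ and $\sum_n\varepsilon_n<\infty$, then*
$$\Big\|\frac1N\sum_{n=0}^{N-1}\sigma_n-\sigma\Big\|_*\le\frac C{\sqrt N},$$
*where $C$ does not depend on $N$.*

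*Proof.* The gradient of the convex function $G_0$ is $d_0$-Lipschitz, so $\|y_n\|_{L_2}^2\le d_0P_n$. The integral in (25) is therefore at most
$$\frac{\tau d_0}2P_n+\frac1{2\tau}\|u_{n+1}-u_n\|_V^2 .$$
Inequalities (24) and (25) were derived without (23). From (25) we now obtain
$$\Big(1-\frac{\tau d_0}2\Big)P_n+Q_n\le\frac1{2\tau}\big(\|u_n-u\|_V^2-\|u_{n+1}-u\|_V^2\big)+C\varepsilon_n .$$
Hence $u_n$ is bounded in $V$ and $\sum_n(P_n+Q_n)<\infty$. Let $\bar\sigma_N$ be the mean of $\sigma_0,\dots,\sigma_{N-1}$. By (24) and convexity, $\int_\Omega E(\nabla u,\bar\sigma_N)\,dx\le C/N$.

Since $M=V$, relation (22) is an equation. Summing it over $n$ shows that
$$\tilde\sigma=\bar\sigma_N+\frac{\nabla(u_N-u_0)}{\tau N}$$
satisfies $-\operatorname{div}\tilde\sigma=f$. Moreover, $\|\tilde\sigma-\bar\sigma_N\|_{L_2}\le C/N$. The inequality
$$|E(\xi,s)-E(\xi,s')|\le C(1+|\xi|+|s|+|s'|)\,|s-s'|$$
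then gives $\int_\Omega E(\nabla u,\tilde\sigma)\,dx\le C/N$. It remains to apply Theorem 4.1. $\square$
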